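# Limits of Preprocessing for Caching in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network caching problem, contents are placed in caches of limited capacity so that users find as much of their demand as possible nearby. Ganian, Mc Inerney and Tsigkari initiated its parameterized study. Pintér and Stangl then showed that, for contents of equal size, it is fixed-parameter tractable in the number $U$ of users, which implies a kernel of size $2^{2^{O(U)}}$. We prove that this doubly exponential size is necessary unless coNP has nondeterministic circuits of size $2^{n^{o(1)}}$. The bound holds even if all caches have capacity one and all users, whose weights may differ, share one request distribution. When the catalog is divided between two parties, we prove matching doubly exponential bounds on their communication without any assumption. Assuming $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$, we also determine exactly which combinations of the six standard parameters admit polynomial kernels.

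## 1 Introduction

A content delivery network must decide, ahead of demand, which items of a large catalog to keep in which caches. In the model of Shanmugam et al. (2013), a bipartite graph records which caches each user can reach, and the goal is to maximize the expected weight of the requests that hit a reachable cache. This problem is NP-hard.

Ganian et al. (2025) analyzed it under six parameters: the numbers $C$, $U$ and $S$ of caches, users and contents, the largest capacity $K$, the maximum degree $\Delta$, and the largest number $\lambda$ of contents requested by one user. They distinguished equal content sizes (HomNC) from arbitrary sizes written in unary (HetNC-U) or binary (HetNC-B). They gave fixed-parameter algorithms for $C+S$, for $U+S$ and, with unary sizes, for $C+K$. They also conjectured that HomNC is W[1]-hard for $C$ and for $U$. Pintér and Stangl (2026) disproved this conjecture using $n$-fold integer programming.

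The natural way to strengthen these results is *kernelization*: shrinking an instance in polynomial time to an equivalent one whose size depends only on the parameter. The algorithm of Pintér and Stangl implies kernels of size $2^{O(C^3)}$ and $2^{2^{O(U)}}$. In the latter bound, one exponential counts the possible neighborhoods of a cache. The other comes from a generic argument that either solves the instance or leaves it untouched, so one might expect to remove it. We give evidence that it cannot be removed.

**Our Contributions.** Our kernel lower bounds use one of two hypotheses.

- **(A)** $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$.
- **(B)** Some language in coNP has no nondeterministic circuits of size $2^{n^{o(1)}}$.

Hypothesis (A) is the usual one in kernelization. Hypothesis (B) is its stronger, subexponential version.

Our main result is that, under (B), HomNC cannot be compressed to $2^{2^{o(U)}}S^{1-\varepsilon}$ bits for any $\varepsilon>0$ (Theorem 10). Under (A), the same proof excludes $2^{O(U)}S^{1-\varepsilon}$ bits. Both statements hold with unit capacities and one request distribution shared by weighted users. Under (A), even the order $C+U$ of the whole network gives no polynomial kernel (Theorem 11).

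On the positive side, all three variants have polynomial kernels for $U+\lambda$ and for $C+U+K$ (Theorems 2 and 3). The first leaves at most $U\lambda$ caches, whereas the rule of Ganian et al. (2025, Corollary 2) leaves up to $2^US$. Together, our results settle every combination of the six parameters for HomNC, as shown in Figure 1.

| Chosen among $C,U,\Delta$ | None of $K,S,\lambda$ | $K$ only | $S$ or $\lambda$ included |
|---|---|---|---|
| At least two | exponential | polynomial | polynomial |
| $U$ only | **doubly exponential** | **doubly exponential** | polynomial |
| $C$ only | exponential | exponential | exponential |
| Neither $C$ nor $U$ | no kernel | no kernel | no kernel |

*Figure 1: Kernel size for HomNC, where $k$ is the sum of the chosen parameters. "Exponential" means that $2^{k^{O(1)}}$ is attainable and, under (B), $2^{k^{o(1)}}$ is not. "Doubly exponential" means the same for $2^{2^{O(k)}}$ and $2^{2^{o(k)}}$. The last row assumes $\mathsf P\ne\mathsf{NP}$ and follows from Ganian et al. (2025).*

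The double exponential also appears unconditionally. Suppose that two providers share a network and each knows the demands, given as polynomially bounded integers, for its own contents. They can solve HomNC by exchanging $2^{2^{O(U)}}\log^{O(1)}S$ bits, but not $2^{2^{o(U)}}S^{1-\varepsilon}$ bits (Theorem 14). Finally, we treat the vertex cover number and the cost of converting between the parameters $C$ and $U$.

The work closest in technique is that of Heeger et al. (2024), who ruled out polynomial kernels for Knapsack with few distinct weights under (A). We borrow their idea of selecting an instance through a prefix of a sorted list and cancelling the resulting quadratic term. Our construction turns this into a general table lookup, carried out with unit-size contents and logarithmically many users. Logarithmic encodings also underlie the doubly exponential running-time bounds of Cygan et al. (2016) and Foucaud et al. (2024).

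Chakraborty et al. (2024) obtained a doubly exponential kernel bound for Test Cover from a running-time bound under the Exponential Time Hypothesis. That hypothesis has since been reported false (OpenAI, 2026), and we do not use it. The reported algorithms do not save a fixed power in the exponent (see Molter, 2026), so they do not contradict (B).

## 2 Setup and Problem Definitions

Let $[n]=\{1,\dots,n\}$. Logarithms are binary, and $N(v)$ is the neighborhood of $v$ in the network.

> **Network-Caching**
>
> **Input:** A bipartite graph $G$ on caches $\mathcal C$ and users $\mathcal U$; a catalog $\mathcal S$; positive integer capacities $\kappa(c)$ and sizes $\sigma(s)$; for each user $u$, a rational weight $w(u)>0$ and a rational probability distribution $(p_{us})_{s\in\mathcal S}$; and a rational target $\ell$.
>
> **Question:** Are there sets $Z(c)\subseteq\mathcal S$ of total size at most $\kappa(c)$, for $c\in\mathcal C$, with $CH(Z)\ge\ell$?

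The *demand* of $u$ for $s$ is $d(u,s)=w(u)p_{us}$. The hit rate $CH(Z)$ is the sum of $d(u,s)$ over the pairs for which $s\in Z(c)$ for some $c\in N(u)$. HomNC is the case where all sizes are $1$, so its lower bounds apply to both heterogeneous variants. Capacities are truncated at the total size of the catalog.

We may specify the demands directly. After users without demand are deleted, any nonnegative rational matrix $d$ is realized by $w(u)=\sum_s d(u,s)$ and $p_{us}=d(u,s)/w(u)$.

Caches with the same neighborhood are *twins*. In HomNC, merging twins and adding their capacities preserves the optimum. So does splitting a cache into twins of capacity one (Ganian et al., 2025).

A *compression* is a polynomial-time map from instances to strings such that the output lies in some fixed language exactly when the input is a yes-instance. Its *size* is a bound on the output length in bits. A *kernel* is a compression into the problem itself. Our upper bounds are kernels, and our lower bounds apply to all compressions.

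## 3 Establishing Upper Bounds: Kernels

We first dispose of large numbers, following Etscheid et al. (2017).

**Lemma 1.** *All three variants have polynomial kernels parameterized by $C+U+S$.*

*Proof.* Given $a\in\mathbb Q^n$, the algorithm of Frank and Tardos (1987) computes in polynomial time an integer vector $\bar a$ with $O(n^3)$-bit entries such that $a\cdot b$ and $\bar a\cdot b$ have the same sign for every $b\in\{-1,0,1\}^n$. Apply it once to the demands together with $\ell$, and once to the sizes together with the capacities. This preserves which allocations are feasible and which reach the target.

The result is an instance of HetNC-B with $(C+U+S)^{O(1)}$ bits. Since HetNC-B is in NP and HomNC is NP-hard, it can be converted with polynomial overhead into an instance of HomNC, which is an instance of every variant. ∎

The next proof is a crown reduction (Chor et al., 2004) between caches and individual requests.

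**Theorem 2.** *All three variants have polynomial kernels parameterized by $U+\lambda$.*

*Proof.* Call a pair $(u,s)$ with $d(u,s)>0$ a *request*. There are at most $U\lambda$ requests. Delete the contents that occur in none, so that $S\le U\lambda$.

Form an auxiliary bipartite graph joining a cache $c$ to a request $(u,s)$ if $c\in N(u)$ and $\sigma(s)\le\kappa(c)$. Compute a maximum matching and a minimum vertex cover $X$. By König's theorem, $X$ consists of exactly one end of each matching edge. Let $\mathcal I$ be the set of caches outside $X$, and let $\mathcal R$ be the set of requests in $X$. All neighbors of $\mathcal I$ lie in $\mathcal R$, and $\mathcal R$ is matched into $\mathcal I$.

Delete $\mathcal I$, subtract the total demand of $\mathcal R$ from $\ell$, and set those demands to zero. A solution of the new instance extends to the old one by serving each request of $\mathcal R$ from its partner in $\mathcal I$. Conversely, deleting $\mathcal I$ from an old solution loses no hit outside $\mathcal R$.

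At most $|X|\le U\lambda$ caches remain. The instance is now either trivial or covered by Lemma 1. ∎

**Theorem 3.** *All three variants have polynomial kernels parameterized by $C+U+K$.*

*Proof.* Let $d_c(s)=\sum_{u\in N(c)}d(u,s)$. For every cache $c$ and size $i\in[K]$, mark for $c$ the $CK$ contents of size $i$ with the largest $d_c(s)$, or all of them if there are fewer.

Take an optimal allocation with the fewest pairs $(c,s)$ such that $s\in Z(c)$ is not marked for $c$. Suppose that such a pair exists. Then $CK$ other contents of size $\sigma(s)$ are marked for $c$. At most $CK$ contents are stored in total, including $s$, so one of these marked contents, say $s'$, is stored nowhere. Replacing $s$ by $s'$ in $c$ loses at most $d_c(s)$ and gains $d_c(s')\ge d_c(s)$. This contradicts the choice of the allocation.

We may therefore delete all unmarked contents. At most $C^2K^2$ remain, and Lemma 1 applies. ∎

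The other upper bounds in Figure 1 follow from known results.

**Observation 4.** *HomNC has kernels of size $2^{O(C^3)}$ and $2^{2^{O(U)}}$.*

*Proof.* The formulation of Pintér and Stangl (2026), solved by the algorithm of Jansen et al. (2020), decides an instance $I$ in time $2^{\alpha C^3}|I|^{O(1)}$ for a constant $\alpha$. If $|I|\ge2^{\alpha C^3}$, this time is polynomial, and we output a trivial equivalent instance. Otherwise we output $I$. Merging twins beforehand ensures $C\le2^U$. ∎

## 4 Establishing Lower Bounds: Incompressibility

We show that a network with very few users can evaluate a circuit and check its inputs against large tables stored in the request distribution. Circuits consist of NOT gates and binary AND gates. The size $|\Gamma|\ge2$ of a circuit $\Gamma$ counts its gates and inputs.

> **Table-SAT**
>
> **Input:** A circuit $\Gamma$ whose inputs are $m\ge1$ blocks of $r\ge1$ bits and any number of further bits, and sets $T_1,\dots,T_m\subseteq[R]$, where $R=2^r$. Each set is given as a vector of $R$ bits. Block $j$ represents the number $x_j\in[R]$ equal to its binary value plus one.
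>
> **Question:** Does $\Gamma$ accept an input with $x_j\in T_j$ for all $j\in[m]$?

**Theorem 5.** *There is a polynomial-time reduction from Table-SAT to HomNC with the following properties.*

1. *$U=O(\log|\Gamma|)$, $C\le|\Gamma|^{O(1)}$, and $R\le S\le R\,|\Gamma|^{O(1)}$.*
2. *The weights are integers of size at most $2m+4$. There are positive integers $\pi_s\le S^{O(1)}$ with sum $\pi^*$ such that $p_{us}=\pi_s/\pi^*$ for every user $u$.*
3. *There are disjoint sets $\mathcal S_1,\dots,\mathcal S_m\subseteq\mathcal S$ such that $T_j$ affects only the numbers $\pi_s$ with $s\in\mathcal S_j$. All other data, including $\pi^*$ and $\ell$, are independent of the tables.*

The proof passes through an integer program and a triangle partition problem.

A *sorted program* has variables ranging over $\{0,\dots,M\}$. A *term* is $z$ or $M-z$ for a variable $z$. Each equation states that a sum of $\mu\in\{1,2,3\}$ terms on distinct variables equals an integer $\beta$ with $0<\beta<\mu M$. Equations may be repeated, and every variable occurs in at least two of them. There are also distinct variables $z_1,\dots,z_q$ and integers
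$$e_{1,1}\ge\dots\ge e_{1,M}\ge e_{2,1}\ge\dots\ge e_{q,M}\ge0 .$$
The *value* of a solution is $\sum_{j=1}^q\sum_{i=1}^{z_j}e_{j,i}$.

**Lemma 6.** *From an instance of Table-SAT one can compute in polynomial time a sorted program with $M=8m^2R$, $q=m+2$ and $|\Gamma|^{O(1)}$ equations that has a solution of value at least $\tau=MR+m$ exactly when the instance is a yes-instance. The table $T_j$ affects only $e_{j,1},\dots,e_{j,M}$, and it does not affect their sum.*

*Proof.* Let $h_j$ be the indicator function of $T_j$ on the integers, so $h_j(i)=0$ outside $[R]$. For $j\in[m]$ and $i\in[M]$, set
$$\bar e_{j,i}=4R(m+1-j)+2\max\{R+2-i,\,0\},\qquad e_{j,i}=\bar e_{j,i}+h_j(i)-h_j(i-1).$$
Also set $e_{m+1,i}=R$ and $e_{m+2,i}=1$.

We check the ordering. For $j\le m$ and $i\le R+1$,
$$e_{j,i}-e_{j,i+1}=2+2h_j(i)-h_j(i-1)-h_j(i+1)\ge0,$$
while $e_{j,i}=4R(m+1-j)$ for $i\ge R+2$. Since $R\ge2$, for $j<m$ we have $e_{j+1,1}\le4R(m-j)+2R+3\le e_{j,M}$. Finally, $e_{m,M}=4R\ge R\ge1$. The contribution of $h_j$ to $\sum_i e_{j,i}$ telescopes to $h_j(M)-h_j(0)=0$.

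For $x\in[R]^m$, let $\Phi(x)=\sum_{j\le m}\sum_{i\le x_j}\bar e_{j,i}$. Explicitly,
$$\Phi(x)=\sum_{j=1}^m\Big(\big(4R(m+1-j)+2R+3\big)x_j-x_j^2\Big).$$
As $\bar e_{j,i}\le8mR$, we have $0\le\Phi(x)\le MR$. The equations will enforce $z_j=x_j$ for $j\le m$ and
$$Rz_{m+1}+z_{m+2}=MR-\Phi(x),\qquad 0\le z_{m+2}<R .$$
These $q$ numbers lie in $\{0,\dots,M\}$, and they give the value
$$\Phi(x)+\sum_{j\le m}h_j(x_j)+MR-\Phi(x)=MR+\sum_{j\le m}h_j(x_j).$$
This is at least $\tau$ exactly when $x_j\in T_j$ for all $j$.

It remains to write the equations. Extend $\Gamma$ so that it also computes the binary digits of $z_1,\dots,z_q$. This takes $(mr)^{O(1)}$ further gates, up to a constant factor, and does not involve the tables. We use four forms of equation:
$$y=1,\qquad y+y'=1,\qquad y+(M-y')=M,\qquad y+y'+(M-y'')=M .$$
The second makes a variable a bit and expresses negation. The last two express copying and addition, and hence doubling.

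Introduce a bit for every input and gate. For an AND gate with inputs $y_1,y_2$ and output $y_3$, impose $y_1+y_2=2y_3+y_4$ with a new bit $y_4$, using a constant number of copies and additions. Set the accepting output to $1$. Assemble each $z_j$ from its digits by repeated doubling and addition, starting from the most significant digit. No intermediate value exceeds $M$. Finally, list every equation twice.

The solutions correspond exactly to the inputs accepted by $\Gamma$, with $z_1,\dots,z_q$ as prescribed. ∎

For a graph $H$ with positive integers $\kappa(v)$ on its vertices, a *triangle partition* is a multiset of triangles that contains each vertex $v$ exactly $\kappa(v)$ times. The next construction is a version with multiplicities of the cyclic gadget for 3-Dimensional Matching (Garey and Johnson, 1979).

**Lemma 7.** *From the equations of a sorted program with $\omega$ terms in total, one can compute in polynomial time a pair $(H,\kappa)$ and edges $a_jb_j$ of $H$, for $j\in[q]$, such that:*

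1. *$H$ has at most $4\omega$ vertices, maximum degree at most $6$, and no $K_4$, and $\sum_v\kappa(v)=3\omega M$.*
2. *The edges $a_jb_j$ are pairwise disjoint, and no edge of $H$ joins two of them.*
3. *Solutions of the program correspond bijectively to triangle partitions. In the partition of a solution, $M$ triangles contain $a_j$, and exactly $z_j$ of them also contain $b_j$.*

*Proof.* For a variable $z$ with $o\ge2$ occurrences, create a cycle of length $2o$. Give its vertices $\kappa=M$, and label its edges alternately $z$ and $M-z$. Let $a_jb_j$ be an edge labeled $z_j$. For an equation $E$ with $\mu$ terms and right-hand side $\beta$, create two *apexes* $E^+$ and $E^-$ with $\kappa(E^+)=\beta$ and $\kappa(E^-)=\mu M-\beta$.

To each occurrence of $z$, in an equation $E$ say, assign its own two edges of the cycle of $z$, one with each label. Join $E^+$ to both ends of the edge whose label is the term occurring in $E$. Join $E^-$ to both ends of the other edge.

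Property 2 and the bounds on order and degree are immediate. The cycles contribute $2\omega M$ to $\sum_v\kappa(v)$, and the apexes contribute $\omega M$.

The apexes are pairwise nonadjacent, and the cycles have length at least four. Thus there is no $K_4$, and every triangle consists of an apex and a cycle edge. A variable occurs at most once in an equation, so the neighbors of an apex on any one cycle, if there are any, are the two ends of its assigned edge. Triangles therefore correspond bijectively to cycle edges.

The conditions at the vertices of a cycle say that the multiplicities of consecutive triangles sum to $M$. Equivalently, these multiplicities equal the edge labels for a unique value of $z$ in $\{0,\dots,M\}$. The condition at $E^+$ is then the equation $E$, and the condition at $E^-$ is the same equation subtracted from $\mu M$. This proves property 3. ∎

The vertices of $H$ will be the caches, and the next lemma supplies the users. That logarithmically many independent sets cover the non-edges of a bounded-degree graph is due to Alon (1986). We give an explicit version in which all vertices are covered equally often.

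**Lemma 8.** *Given a graph $H$ with $\nu\ge2$ vertices and maximum degree at most $6$, one can compute in polynomial time a list of $O(\log\nu)$ independent sets such that any two nonadjacent vertices lie in a common set, and every vertex lies in the same number $D\ge1$ of sets.*

*Proof.* At most $36$ other vertices lie within distance two of any vertex. Greedily partition the vertices into classes $V_1,\dots,V_{37}$ so that vertices of one class are at distance at least three. Put these classes on the list.

For $i<j$, the components of $H[V_i\cup V_j]$ are single vertices and single edges. Give the components distinct labels of $\lceil\log\nu\rceil$ bits, and let each vertex inherit the label of its component. For every position and every $\beta\in\{0,1\}$, list the set consisting of the vertices of $V_i$ with bit $\beta$ in that position and the vertices of $V_j$ with bit $1-\beta$ there.

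Adjacent vertices have equal labels, so these sets are independent. Nonadjacent vertices of $V_i$ and $V_j$ have different labels, so they share a set. Every vertex lies in $D=1+36\lceil\log\nu\rceil$ sets. ∎

*Proof of Theorem 5.* Apply Lemmas 6, 7 and 8 in turn.

**The network.** Each vertex $c$ of $H$ becomes a cache of capacity $\kappa(c)$. We create three kinds of users:

- for each listed independent set, a user of weight $1$ adjacent to its members;
- a user of weight $1$ adjacent to $b_1,\dots,b_q$;
- for each $0\le i\le\lfloor\log q\rfloor$, a user of weight $2^{i+1}$ adjacent to those $a_j$ for which the binary digit of $q+1-j$ at $2^i$ is $1$.

Every user's neighborhood is independent in $H$. Together with Lemma 8, this gives:

$$\text{distinct caches serve disjoint sets of users if and only if they are adjacent in }H. \tag{1}$$

The total weight $w(N(c))$ served by a cache is $D$ plus a *bonus*. The bonus is $2(q+1-j)$ for $a_j$, it is $1$ for $b_j$, and it is $0$ for all other caches.

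**The catalog.** There are $S=\omega M$ contents. Since $\omega\ge2q\ge6$, this exceeds $qM$ and every capacity. Name $qM$ of the contents $(j,i)$, for $j\in[q]$ and $i\in[M]$, and give them $e_s=e_{j,i}$. All others have $e_s=0$. Let $\mathcal S_j=\{j\}\times[M]$, and set
$$W=\sum_u w(u),\qquad \pi_0=1+W\sum_s e_s,\qquad \pi_s=\pi_0+e_s .$$
To define the target, put
$$\Lambda=\sum_c\kappa(c)\,w(N(c)),\qquad \Psi=\sum_{j,i}e_{j,i}\big(3D+2(q+1-j)\big),\qquad \ell=\frac{\pi_0\Lambda+\Psi+\tau}{\pi^*}.$$
The construction takes polynomial time. Properties 1 and 2 follow from $\omega\le|\Gamma|^{O(1)}$, $q=m+2$ and $e_s\le M+1$. Property 3 holds because each sum $\sum_ie_{j,i}$ is independent of the tables.

**Correctness.** For a feasible allocation $Z$, let $\rho(s)$ be the total weight of the users that can reach a copy of $s$. Then
$$\pi^*\,CH(Z)=\pi_0\sum_s\rho(s)+\sum_se_s\rho(s). \tag{2}$$
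We always have $\sum_s\rho(s)\le\Lambda$. Equality holds exactly when every cache is full and no user can reach two copies of one content. Call such an allocation *tight*.

If $Z$ is not tight, integrality bounds (2) by $\pi_0(\Lambda-1)+W\sum_se_s<\pi_0\Lambda$. Hence $Z$ misses the target.

If $Z$ is tight, then by (1) the caches holding any one content form a clique of $H$. Cliques have at most three vertices, and $3S$ copies are stored in total. Thus every content occupies a triangle, and these triangles form a triangle partition. Conversely, every triangle partition has $S$ members, and every bijection between them and the contents gives a feasible tight allocation.

Fix a triangle partition and the corresponding solution of the program. If a content occupies a triangle, then $\rho(s)$ is $3D$ plus the total bonus of that triangle. By Lemma 7, the triangles in nonincreasing order of bonus are as follows. For $j=1,\dots,q$ in turn, there are $z_j$ triangles of bonus $2(q+1-j)+1$ and then $M-z_j$ of bonus $2(q+1-j)$. All remaining triangles have bonus at most $1$.

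By the rearrangement inequality, $\sum_se_s\rho(s)$ is maximized by assigning the first $qM$ triangles of this order to $(1,1),\dots,(1,M),(2,1),\dots,(q,M)$. The maximum of (2) for this partition is therefore
$$\pi_0\Lambda+\Psi+\sum_{j=1}^q\sum_{i=1}^{z_j}e_{j,i}.$$
So the target is attainable exactly when the program has a solution of value at least $\tau$. Lemma 6 completes the proof. ∎

To derive lower bounds, we use the counting argument of Fortnow and Santhanam (2011), in the quantitative form of Dell and van Melkebeek (2014). We include the proof because we need superpolynomial sizes.

**Lemma 9.** *Let $L$ and $Q$ be languages, let $0<\varepsilon<1$, and let $\gamma(n)\ge1$. Suppose that a polynomial-time algorithm maps any $t$ strings of length $n$, where $2\le t\le2^n$ is a power of two, to at most $\gamma(n)t^{1-\varepsilon}$ bits. Suppose also that the output is in $Q$ exactly when one of the strings is in $L$. Then the complement of $L$ has nondeterministic circuits of size $(n\gamma(n))^{O(1)}$.*

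*Proof.* Let $t$ be the least power of two with $t^\varepsilon>\gamma(n)$. If $t>2^n$, a truth table gives a circuit of size $O(nt)$. Otherwise, every output has fewer than $t$ bits, so there are fewer than $2^t$ possible outputs.

Let $X$ be a nonempty set of $n$-bit strings outside $L$. Some output $y\notin Q$ has at least $(|X|/2)^t$ preimages in $X^t$. At least $|X|/2$ members of $X$ occur in these preimages. Record $y$ and remove those members. Starting from all $n$-bit strings outside $L$, this process ends after at most $n+1$ steps.

The circuit guesses a $t$-tuple containing its input, runs the algorithm, and accepts if the output was recorded. It accepts every string outside $L$. It accepts no string in $L$, since the recorded outputs lie outside $Q$. Its size is $(nt)^{O(1)}$. ∎

We can now prove the main result.

**Theorem 10.** *Let $\varepsilon>0$, and restrict HomNC to instances in which $K=1$ and all users have the same request distribution, with weights allowed to differ. Under (A), there is no compression of size $2^{O(U)}S^{1-\varepsilon}$. Under (B), there is no compression of size $2^{2^{o(U)}}S^{1-\varepsilon}$.*

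*Proof.* Suppose that there is a compression of size $g(U)S^{1-\varepsilon}$. We may assume that $\varepsilon<1$ and that $g\ge1$ is nondecreasing. Let $L\in\mathsf{NP}$, and let $\phi_1,\dots,\phi_t\in\{0,1\}^n$ be as in Lemma 9, with $n\ge2$.

Build an instance of Table-SAT with $m=n$, $R=2t$ and
$$T_j=\{\,2i-\phi_i[j]: i\in[t]\,\},$$
where $\phi_i[j]$ is the $j$th bit of $\phi_i$. The circuit writes each $x_j$ as $2i_j-\beta_j$ with $i_j\in[t]$ and $\beta_j\in\{0,1\}$. It accepts if $i_1=\dots=i_n$ and its further input bits certify that $\beta_1\cdots\beta_n\in L$.

For a common index $i$, the conditions $x_j\in T_j$ say precisely that $\beta_1\cdots\beta_n=\phi_i$. So this is a yes-instance exactly when some $\phi_i$ lies in $L$. Since $r\le n+1$, we have $|\Gamma|\le n^{O(1)}$.

Theorem 5 gives an equivalent instance of HomNC with
$$U\le\alpha\log n,\qquad C\le n^\alpha,\qquad S\le n^\alpha t \tag{3}$$
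for a constant $\alpha$ depending on $L$. Split its caches into $3S$ caches of capacity one, which changes neither $U$ nor $S$, and compress the result.

Lemma 9 now applies with $\gamma(n)=n^\alpha g(\alpha\log n)$. If $g(U)=2^{O(U)}$, then $\gamma$ is polynomially bounded. If $g(U)=2^{2^{o(U)}}$, then $\gamma(n)=2^{n^{o(1)}}$. As $L\in\mathsf{NP}$ was arbitrary, this contradicts (A) and (B), respectively. ∎

**Theorem 11.** *Let $\varepsilon>0$ and $k=C+U+\Delta$, and restrict HomNC to instances in which all users have weight $1$ and the same request distribution. Under (A), there is no compression of size $k^{O(1)}S^{1-\varepsilon}$. Under (B), there is none of size $2^{k^{o(1)}}S^{1-\varepsilon}$.*

*Proof.* Take the instance satisfying (3) without splitting its caches. Replace each user $u$ by $w(u)\le2n+4$ copies of weight $1$. Hit rates are unchanged, and $k\le n^{\alpha'}$ for a constant $\alpha'$. A compression of size $g(k)S^{1-\varepsilon}$ then lets us apply Lemma 9 with $\gamma(n)=n^\alpha g(n^{\alpha'})$, and we conclude as before. ∎

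The last case allows many users, and a standard composition suffices.

**Theorem 12.** *Restrict HomNC to $K=\lambda=1$ and $S=2$. Under (A), there is no compression of size $C^{O(1)}$. Under (B), there is none of size $2^{C^{o(1)}}$.*

*Proof.* Given $L\in\mathsf{NP}$ and $t\le2^n$ strings as above, use the Cook–Levin theorem to obtain $t$ CNF formulas on the same $n^{O(1)}$ variables. Add $\log t$ selector variables. Extend each clause of the $i$th formula by the $\log t$ literals that are all false exactly when the selectors encode $i$. The conjunction of all these clauses has $n^{O(1)}$ variables, and it is satisfiable exactly when some string lies in $L$.

Use two contents, True and False, and one cache of capacity one per literal. For each variable, create a user who is adjacent to its two literals and requests only False. For each clause, create a user who is adjacent to its literals and requests only True. All weights are $1$, and $\ell=U$.

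A satisfying assignment reaches the target by storing the truth value of each literal. Conversely, if the target is reached, the literals whose caches store True contain no complementary pair and meet every clause. Since $C\le n^{O(1)}$, Lemma 9 gives both claims. ∎

**Corollary 13.** *Figure 1 is correct under the hypotheses in its caption. Under (A), each of HomNC, HetNC-U and HetNC-B has a polynomial kernel exactly in the cells marked "polynomial".*

*Proof.* After isolated vertices are deleted, $U\le C\Delta$ and $C\le U\Delta$. Also $\lambda\le S$. So Theorems 2 and 3 cover the polynomial cells, and Observation 4 gives the other upper bounds. The lower bounds in the first three rows are Theorems 11, 10 and 12, respectively.

For the last row, HomNC is NP-hard with $S=\lambda=2$, $K=1$ and $\Delta=3$ (Ganian et al., 2025, Section 4). A kernel would reduce these instances to constant size, giving $\mathsf P=\mathsf{NP}$. All lower bounds pass to the heterogeneous variants. ∎

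## 5 Unconditional Bounds: Two Providers

Suppose that the catalog of an instance of HomNC is divided between Alice and Bob. The network, the capacities, the division and the target are public. The demands are nonnegative integers whose sum is at most a public bound $V\ge\max\{S,2\}$. Each player knows only the demands for their own contents and has unlimited computing power.

**Theorem 14.** *The players can decide the instance deterministically by exchanging $2^{2^{O(U)}}\log^4V$ bits. Conversely, for infinitely many $S$ there are public data with $U=O(\log\log S)$ and $V=S^{O(1)}$ on which every randomized protocol with error at most $1/3$ needs $S/\log^{O(1)}S$ bits, even if all users have identical demands. In particular, for no $\varepsilon>0$ do $2^{2^{o(U)}}S^{1-\varepsilon}\log^{O(1)}V$ bits suffice.*

*Proof.* **Lower bound.** Apply Theorem 5 with $m=2$ to the circuit of size $O(r)$ that tests $x_1=x_2$. Then $R\le S\le Rr^{O(1)}$ and $U=O(\log r)=O(\log\log S)$. All weights are at most $8$, so replacing users by copies of weight $1$ preserves the bound on $U$. Scale the demands and the target by $\pi^*$, so that $d(u,s)=\pi_s$ for every user.

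Give $\mathcal S_1$ to Alice and the other contents to Bob. By property 3, the public data are independent of the tables, Alice's input is determined by $T_1$, and Bob's by $T_2$. The answer is yes exactly when $T_1\cap T_2\ne\emptyset$. Deciding this for subsets of $[R]$ takes $\Omega(R)$ bits of randomized communication (Kalyanasundaram and Schnitger, 1992).

**Upper bound.** We adapt the augmentation method of Eisenbrand et al. (2018). It rests on the Steinitz lemma: vectors in $[-1,1]^C$ that sum to zero can be ordered so that all partial sums lie in $[-C,C]^C$ (Grinberg and Sevast'yanov, 1980).

Merge twins and truncate capacities at $S$, so that $C\le2^U$. It suffices to consider allocations that fill every cache. For $x\in\mathbb Z^C$, let $f(x)$ be the best hit rate of such an allocation in which each cache $c$ holds exactly $x_c$ of Alice's contents, or $-\infty$ if there is none. This is the sum of a number known to Alice and a number known to Bob, so evaluating it costs $O(\log V)$ bits.

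Let $J=(2C+1)^C$ and $Y=(2J+1)^C(1+\lfloor\log S\rfloor)$. The players start from any $x$ with $f(x)>-\infty$, which they can find from the public data. In each round, they move to the best of the at most $Y$ points
$$x+2^iv,\qquad v\in\mathbb Z^C,\quad\|v\|_\infty\le J,\quad0\le i\le\lfloor\log S\rfloor .$$

We claim that a round closes at least a $1/Y$ fraction of the gap to the optimum. Let $Z$ attain $f(x)$, and let $Z^*$ be an optimal allocation that fills every cache. For each content $s$, let $\delta_s\in\{-1,0,1\}^C$ be its placement vector in $Z^*$ minus that in $Z$. These vectors sum to zero, so the catalog can be partitioned into inclusion-minimal nonempty groups with zero sum. In a Steinitz ordering of a group, the nonempty partial sums are distinct by minimality. Hence each group has at most $J$ contents.

The *type* of a group is the sum of $\delta_s$ over Alice's contents in it. Split the groups of each type into bundles whose cardinalities are distinct powers of two. There are at most $Y$ bundles. Switching one bundle from $Z$ to $Z^*$ keeps every cache exactly full and moves $x$ to one of the points examined. The hit rate is additive over contents, so the gains of the bundles sum to the gap. This proves the claim.

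The gap is an integer of size at most $V$, so it vanishes after $O(Y\log V)$ rounds. The total cost is $O(Y^2\log^2V)\le2^{O(C^3)}\log^4V$ bits. ∎

## 6 Structural Parameters and Interreducibility

Ganian et al. (2025) also considered the vertex cover number $\mathrm{vc}$ of the network. For kernel size, it behaves like $U$.

**Corollary 15.** *HomNC has a kernel of size $2^{2^{O(\mathrm{vc})}}$. It has no compression of size $2^{O(\mathrm{vc})}$ under (A), and none of size $2^{2^{o(\mathrm{vc})}}$ under (B).*

*Proof.* A cache outside a minimum vertex cover has all its neighbors inside it. After twins are merged, we thus have $C\le\mathrm{vc}+2^{\mathrm{vc}}$, and Observation 4 applies. The lower bounds follow from Theorem 10, since $\mathrm{vc}\le U$. ∎

Their interreducibility theorem converts between the parameters $U$ and $C$ at an exponential cost in each direction. Under (B), one of these costs is necessary. The other can be avoided.

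**Theorem 16.** *Under (B), no polynomial-time reduction from HomNC to itself maps instances with $U$ users to instances with $2^{o(U)}$ caches. Unconditionally, there is such a reduction that maps instances with $C$ caches to instances with $O(C^3)$ users.*

*Proof.* A reduction of the first kind, followed by Observation 4, would be a compression of size $2^{2^{o(U)}}$. This contradicts Theorem 10.

For the second statement, shrink the instance to $2^{O(C^3)}$ bits by Observation 4. Since HomNC is in NP, we can build a circuit of size $2^{O(C^3)}$, in time polynomial in the shrunken instance, that is satisfiable exactly when the answer is yes. Add one unused input bit as a block with $m=r=1$ and $T_1=\{1,2\}$, and apply Theorem 5. ∎

## 7 Generalizations, Impact, and Conclusion

Theorem 5 shows that $O(\log n)$ users with a common request distribution can verify a computation of size $n$ while looking up entries of tables hidden in the catalog. This is why having few users does not make the catalog easy to summarize. The lower bounds extend to every caching model that contains HomNC with the same parameters.

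Three questions remain open. First, Theorem 10 uses user weights, whereas Theorems 11 and 14 do not. We do not know whether it holds under the same hypotheses for users with both equal weights and equal distributions. Second, our bounds on $U$ match only up to the constant in the top exponent. Third, the constructions separate yes-instances from no-instances by an inverse-polynomial margin, so they do not limit preprocessing that may lose a small constant fraction of the hit rate.
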